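\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{proc}{Algorithm}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\convP}{\overset{p}{\longrightarrow}}
\newcommand{\convL}{\overset{L}{\longrightarrow}}

\title{Self-induced Smoothing of the Rank Correlation:\\
a Proof by Pointwise Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the self-induced smoothing of the maximum rank correlation
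estimator. Zhang, Jin, Shao and Ying showed that the smoothed estimator is
asymptotically equivalent to the original one, that its sandwich variance
estimator is consistent, and that the iterated variance estimator converges.
A short proof of all three theorems is given under their assumptions. After
rescaling, every derivative of a smoothed remainder is bounded by one weighted
integral of the unsmoothed remainder, and this integral is controlled by
moments at single parameter values. The smoothed criterion is thus analysed
without empirical process theory. Sherman's limit theorem is quoted only for
the unsmoothed estimator, which appears in the statements.
\end{abstract}

\section{Introduction}

Let a response $Y$ depend on a covariate vector $X\in\R^{d+1}$ through the
transformation model
\begin{equation}\label{model}
Y=H(X'\beta(\theta_0)+\varepsilon),\qquad \beta(\theta)=(\theta',1)'.
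\end{equation}
Here $H$ is nondecreasing, $\varepsilon$ is independent of $X$, and neither $H$
nor the law of $\varepsilon$ is known. Linear, binary choice and proportional
hazards regressions all have this form. From independent copies
$U_i=(Y_i,X_i)$ of $U=(Y,X)$, Han (1987) formed the criterion
\begin{equation}\label{Qn}
Q_n(\theta)=\frac1{n(n-1)}\sum_{i<j}q_\theta(U_i,U_j),\qquad
q_\theta(u_1,u_2)=I[(y_1-y_2)(x_1-x_2)'\beta(\theta)>0].
\end{equation}
Its maximizer $\hat\theta_n$ over the parameter set $\Theta$ is the maximum rank
correlation (MRC) estimator. Han proved consistency, and Sherman (1993) obtained
asymptotic normality from a uniform bound for degenerate U-processes. Fan, Han,
Li and Zhou (2020) carried that approach to growing dimension.

The limiting variance is awkward to estimate because $Q_n$ is piecewise
constant. One may use finite differences (Sherman, 1993; Hong, Mahajan and
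Nekipelov, 2015), resample (Subbotin, 2008), or replace the indicator by a smooth
function with a chosen bandwidth (Song, Ma, Huang and Zhou, 2007). Brown and Wang
(2005) proposed instead to average an estimating function over a Gaussian
perturbation of the same size as the estimation error; see also Jin, Shao and
Ying (2015).

Zhang, Jin, Shao and Ying (2013), henceforth ZJSY, applied this averaging to
$Q_n$ and established Theorems 1--3 below. Theirs is the closest earlier work,
and the only proof of these theorems that we know. It starts from Sherman's
uniform quadratic expansion of $Q_n$. For the variance estimator it then uses a
logarithmic truncation of the Gaussian kernel, seven estimates for the truncated
integrals, the decomposition of a third-order U-process, and repeated
integration by parts. A further round of kernel calculations treats the
dependence on the smoothing covariance.

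In this paper those steps are replaced by one inequality, \eqref{key} below. It
bounds every derivative of a Gaussian average, with respect to either the
location or the covariance, by the same weighted integral. By Fubini's theorem,
such an integral is small once the integrand has small moments at each fixed
point. No uniform expansion of $Q_n$ is needed, and the middle matrix of the
sandwich is handled by one conditional mean and one conditional variance.

Several ingredients are borrowed. From ZJSY we keep the ideas of differentiating
the Gaussian kernel and of proving convergence of the iteration by contraction.
The combination of Hoeffding's (1948) decomposition with a Taylor expansion and
completion of the square is Sherman's, and the basic monotonicity argument is
Han's. Controlling integrals of a local process by pointwise moments is familiar
from the theory of Bayes estimators (Ibragimov and Has'minskii, 1981). The
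mean-square treatment of estimated projections goes back to Sen (1960).

Section 2 describes the method, states the theorems and proves them. Section 3
notes how the argument applies to other kernels, and Section 4 is a brief
discussion. Two elementary lemmas are proved in Appendix A. Appendix B shows that
the limiting covariance is nonsingular, a fact that ZJSY use without proof and
that only Theorem 3 requires.

\section{Main Results}

We first define the estimators, then give the assumptions and theorems, and
finally the proofs. Vectors and matrices carry their Euclidean norms, and
$\nabla_1,\nabla_2$ denote the gradient and Hessian in $\theta$.

\subsection{Methods}

Formula \eqref{Qn} defines $Q_n$ on all of $\R^d$. For positive definite $\Sigma$,
let $Z\sim N(0,\Sigma)$ be independent of the sample, and write $E_Z$ for
integration over $Z$ alone. The smoothed criterion is
\[
\tilde Q_n(\theta,\Sigma)=E_ZQ_n(\theta+Z/\sqrt n),
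\]
and the smoothed estimator $\tilde\theta_n$ is a maximizer of it over $\Theta$.
Maximizers are always chosen measurably. The score of the $i$th observation is
\[
\hat g_{ni}(\theta,\Sigma)
=\nabla_1E_Z\Big\{\frac1n\sum_{j\ne i}q_{\theta+Z/\sqrt n}(U_i,U_j)\Big\},
\]
and the sandwich estimator $\hat D_n(\theta,\Sigma)$ is defined by
\begin{equation}\label{sandwich}
\hat A_n=\nabla_2\tilde Q_n,\qquad
\hat V_n=\frac1n\sum_{i=1}^n\hat g_{ni}\hat g_{ni}',\qquad
\hat D_n=\hat A_n^{-1}\hat V_n\hat A_n^{-1}.
\end{equation}
Evaluating the Gaussian integrals gives the closed forms displayed by ZJSY, which
we shall not need. They choose $\Sigma$ by the following iteration.

\begin{proc}
Start from the identity matrix $\hat\Sigma_n^{(0)}=I_d$ and put
$\hat\Sigma_n^{(k)}=\hat D_n(\hat\theta_n,\hat\Sigma_n^{(k-1)})$ for $k\ge1$. The
$k$th point estimate maximizes $\tilde Q_n(\cdot,\hat\Sigma_n^{(k)})$.
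\end{proc}

\subsection{Large-sample properties}

Let $\tau(u,\theta)=Eq_\theta(u,U)$ and
$Q(\theta)=EQ_n(\theta)=\frac12E\tau(U,\theta)$. Put
\[
g(u)=\nabla_1\tau(u,\theta_0),\qquad B(u)=\nabla_2\tau(u,\theta_0).
\]
We work in model \eqref{model} under the three assumptions of ZJSY.

\begin{assumption}
The set $\Theta\subset\R^d$ is compact and contains $\theta_0$ in its interior.
\end{assumption}

\begin{assumption}
No proper linear subspace of $\R^{d+1}$ contains the support of $X$. The last
coordinate of $X$ has a conditional Lebesgue density given the others.
\end{assumption}

\begin{assumption}
On a neighborhood $\mathcal N$ of $\theta_0$, each $\tau(u,\cdot)$ has second
derivatives, and
$\|\nabla_2\tau(u,\theta)-B(u)\|\le M_1(u)|\theta-\theta_0|$ with
$EM_1(U)<\infty$. Moreover $E|g(U)|^2<\infty$, $E\|B(U)\|<\infty$, and $EB(U)$ is
negative definite.
\end{assumption}

Define
\[
A=\tfrac12EB(U),\quad V=E\{g(U)g(U)'\},\quad D_0=A^{-1}VA^{-1},\quad
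W_n=n^{-1/2}\sum_{i=1}^ng(U_i).
\]
The theorems refer to the unsmoothed estimator, so we recall its known behavior.
Apart from textbook facts, this is the only result we quote.

\begin{proposition}[Sherman, 1993]\label{sherman}
Under Assumptions 1--3, $\sqrt n(\hat\theta_n-\theta_0)=-A^{-1}W_n+o_p(1)$.
\end{proposition}

\begin{remark}
Han and Sherman take the density in Assumption 2 to be everywhere positive. The
role of positivity is to make $\theta_0$ the unique maximizer of $Q$. ZJSY omit
it, and Lemma \ref{pop}(iii) confirms that uniqueness holds without it.
\end{remark}

The first theorem says that smoothing leaves the estimator unchanged to first
order.

\begin{thm}\label{T1}
Under Assumptions 1--3, for every positive definite $\Sigma$, we have
$\tilde\theta_n\to\theta_0$ almost surely,
\[
\sqrt n(\tilde\theta_n-\theta_0)\convL N(0,D_0),\qquad\text{and}\qquad
\tilde\theta_n-\hat\theta_n=o_p(n^{-1/2}).
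\]
\end{thm}

The other two justify the variance estimator and its iteration.

\begin{thm}\label{T2}
Under Assumptions 1--3, $\hat D_n(\hat\theta_n,\Sigma)\convP D_0$ for every
positive definite $\Sigma$.
\end{thm}

\begin{thm}\label{T3}
Under Assumptions 1--3, all iterates of Algorithm 1 are well defined with
probability tending to one, and there are random matrices $\Sigma_n^*$ such that,
for every $\delta>0$,
\[
P\Big(\lim_{k\to\infty}\hat\Sigma_n^{(k)}=\Sigma_n^*,\
\|\Sigma_n^*-D_0\|<\delta\Big)\longrightarrow1 .
\]
\end{thm}

\subsection{Proofs}

Replacing the last covariate by $X'\beta(\theta_0)$ and translating $\Theta$, we
may take $\theta_0=0$. We write $P_n$ and $P$ for averages under the empirical and
true laws of $U$, and $\K$ for a compact set of positive definite matrices.
Constants $C$ are nonrandom and do not depend on $n$.

Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density. For measurable $F$ of polynomial
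growth on $\R^d$, put
\[
\G F(h,\Sigma)=E_ZF(h+Z)=\int F(t)\phi_\Sigma(t-h)\,dt .
\]
Let $\partial$ be any fixed partial derivative in $(h,\Sigma)$, of any order
including zero. Then $\partial\phi_\Sigma(t-h)$ equals $\phi_\Sigma(t-h)$ times a
polynomial in $t-h$ whose coefficients are continuous in $\Sigma$. For
$\Sigma\in\K$ it is therefore bounded by $Ce^{-|t-h|}$. Differentiation under the
integral gives
\begin{equation}\label{key}
\sup_{\Sigma\in\K}|\partial\,\G F(h,\Sigma)|\le C\int|F(t)|\,e^{-|t-h|}\,dt ,
\end{equation}
with $C$ independent of $F$ and $h$. We apply \eqref{key} twice, once to the
criterion and once to the scores.

The increment of the kernel, its projection and its degenerate part are
\begin{gather*}
f_\theta=q_\theta-q_0,\qquad m_\theta(u)=Ef_\theta(u,U)=\tau(u,\theta)-\tau(u,0),\\
k_\theta(u_1,u_2)=f_\theta(u_1,u_2)-m_\theta(u_1)-m_\theta(u_2)+Pm_\theta .
\end{gather*}
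Kernels without arguments are evaluated at $(U_1,U_2)$. With
$\Delta_n(\theta)=(n-1)^{-1}\sum_{i<j}k_\theta(U_i,U_j)$, summation over pairs
gives Hoeffding's identity
\begin{equation}\label{hoeff}
n\{Q_n(\theta)-Q_n(0)\}=n(P_n-\tfrac12P)m_\theta+\Delta_n(\theta).
\end{equation}
Lemma \ref{pop} in Appendix A records the Taylor expansion of $m_\theta$, with an
integrable envelope $M$. Lemma \ref{mom} bounds the $p$th moments of
$Q_n(\theta)-Q(\theta)$ and $\Delta_n(\theta)$ at a fixed $\theta$. We use it with
$p=2d+2$.

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Consistency.} Let $\Theta_1$ be the set of points within distance one of
$\Theta$. The density of $Z/\sqrt n$ is at most $Cn^{d/2}$ and $|Q_n-Q|\le1$, so
Jensen's inequality gives
\[
\sup_{\theta\in\Theta}\big|E_Z(Q_n-Q)(\theta+Z/\sqrt n)\big|^p
\le Cn^{d/2}\int_{\Theta_1}(Q_n-Q)^p+P(|Z|>\sqrt n).
\]
By Lemma \ref{mom}, the first term on the right has mean $O(n^{-1-d/2})$. These
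means are summable, so that term tends to zero almost surely. By Lemma \ref{pop},
$Q$ is bounded and continuous with unique maximizer $0$. Hence, almost surely,
$\tilde Q_n\to Q$ uniformly on $\Theta$ and $\tilde\theta_n\to0$.

\emph{Expansion.} Put
$R_n(t)=n\{Q_n(t/\sqrt n)-Q_n(0)\}-t'W_n-\frac12t'At$. Averaging over $t=h+Z$
gives the identity
\begin{equation}\label{expansion}
n\{\tilde Q_n(h/\sqrt n,\Sigma)-Q_n(0)\}
=h'W_n+\tfrac12h'Ah+\tfrac12\tr(A\Sigma)+\G R_n(h,\Sigma).
\end{equation}
By \eqref{hoeff} and Lemma \ref{pop}(ii),(iii), for all $t\in\R^d$,
\begin{equation}\label{Rn}
|R_n(t)|\le\|P_nB-PB\|\,|t|^2+(P_nM+PM)\frac{|t|^3}{\sqrt n}
+|\Delta_n(t/\sqrt n)| .
\end{equation}
Let $\eta_n$ be the $L^p(dt)$ norm of $\Delta_n(t/\sqrt n)/(1+|t|)^2$. Fubini's
theorem, Lemma \ref{mom}, Lemma \ref{pop}(i) and dominated convergence show that
\[
E\eta_n^p\le C\int\frac{Ef_{t/\sqrt n}^2}{(1+|t|)^{2p}}\,dt\longrightarrow0 .
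\]
Since $1+|t|\le(1+|h|)(1+|t-h|)$, we have
$\int|t|^je^{-|t-h|}dt\le C(1+|h|)^j$ for $j=2,3$ and, by H\"older's inequality,
$\int|\Delta_n(t/\sqrt n)|e^{-|t-h|}dt\le C\eta_n(1+|h|)^2$. Inserting
\eqref{Rn} in \eqref{key} therefore yields
\begin{equation}\label{rem}
\sup_{\Sigma\in\K}|\partial\,\G R_n(h,\Sigma)|
\le(1+|h|)^2\Big(a_n+b_n\frac{|h|}{\sqrt n}\Big)\qquad\text{for all }h\in\R^d .
\end{equation}
Here $b_n=C(P_nM+PM)=O_p(1)$ and
$a_n=C(\|P_nB-PB\|+\eta_n)+b_n/\sqrt n=o_p(1)$, by the law of large numbers.

\emph{Maximization.} Put $\tilde h=\sqrt n\,\tilde\theta_n$ and
$h^*=-A^{-1}W_n$. Since $Pg=0$, the central limit theorem gives
$h^*\convL N(0,D_0)$. In particular $h^*/\sqrt n\in\Theta$ with probability tending
to one, and then \eqref{expansion} is at least as large at $\tilde h$ as at $h^*$.
Completing the square, and using \eqref{rem} with $\tilde h/\sqrt n\to0$, we get
\[
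-\tfrac12(\tilde h-h^*)'A(\tilde h-h^*)
\le|\G R_n(\tilde h,\Sigma)|+|\G R_n(h^*,\Sigma)|
=o_p(1)\,(1+|\tilde h-h^*|^2).
\]
As $A$ is negative definite, $\tilde h-h^*=o_p(1)$. This proves asymptotic
normality. Comparison with Proposition \ref{sherman} gives
$\tilde\theta_n-\hat\theta_n=o_p(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $L<\infty$. We evaluate \eqref{sandwich} at $(h/\sqrt n,\Sigma)$, and all
$o_p(1)$ terms below are uniform over $|h|\le L$ and $\Sigma\in\K$. Write
$\partial_\Sigma$ for the first derivative in $\Sigma$. Differentiating
\eqref{expansion} twice in $h$ gives $\hat A_n=A+\nabla_h^2\G R_n$. Thus
\eqref{rem} already shows that
\begin{equation}\label{Aconv}
\hat A_n=A+o_p(1),\qquad \partial_\Sigma\hat A_n=o_p(1).
\end{equation}

For the scores, the definition of $\hat g_{ni}$ and the relation
$\nabla_1=\sqrt n\,\nabla_h$ give
\begin{equation}\label{score}
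\hat g_{ni}=g(U_i)+\nabla_h\G r_{ni},\qquad
r_{ni}(t)=\frac1{\sqrt n}\sum_{j\ne i}f_{t/\sqrt n}(U_i,U_j)-t'g(U_i).
\end{equation}
Given $U_1$, the summands of $r_{n1}(t)$ are independent and identically
distributed. Splitting into conditional variance and squared conditional mean,
\[
Er_{n1}(t)^2\le Ef_{t/\sqrt n}^2
+P\Big(\frac{n-1}{\sqrt n}\,m_{t/\sqrt n}-t'g\Big)^2 .
\]
The function in parentheses tends to zero pointwise. It is bounded by
$|t|(2|g|+\sqrt M)$, which is square integrable, because $|m_\theta|\le1$ and
Lemma \ref{pop}(ii) imply
\[
|m_\theta|\le|\theta||g|+\min(1,M|\theta|^2)\le|\theta|(|g|+\sqrt M).
\]
Hence $Er_{n1}(t)^2\to0$ for each $t$, and $Er_{n1}(t)^2\le C(1+|t|^2)$. By
\eqref{key}, the Cauchy--Schwarz inequality and dominated convergence,
\[
E\sup_{|h|\le L,\ \Sigma\in\K}\ \frac1n\sum_{i=1}^n|\partial\,\G r_{ni}|^2
\le C\int Er_{n1}(t)^2\,e^{-|t|}\,dt\longrightarrow0 .
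\]
By \eqref{score}, both $n^{-1}\sum_i|\hat g_{ni}-g(U_i)|^2$ and
$n^{-1}\sum_i\|\partial_\Sigma\hat g_{ni}\|^2$ are therefore $o_p(1)$. Since
$P_ngg'\to V$, another use of Cauchy--Schwarz gives
\begin{equation}\label{Vconv}
\hat V_n=V+o_p(1),\qquad \partial_\Sigma\hat V_n=o_p(1).
\end{equation}

The map $(A,V)\mapsto A^{-1}VA^{-1}$ is smooth where $A$ is invertible. Also
$\sqrt n\,\hat\theta_n=O_p(1)$, and $L$ was arbitrary. So \eqref{Aconv} and
\eqref{Vconv} imply
\begin{equation}\label{Dconv}
\sup_{\Sigma\in\K}\Big\{\|\hat D_n(\hat\theta_n,\Sigma)-D_0\|
+\|\partial_\Sigma\hat D_n(\hat\theta_n,\Sigma)\|\Big\}\convP0 ,
\end{equation}
which contains the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\Sigma_n^*$ be the limit of the iterates when it exists, and $I_d$ otherwise.
Since $D_0$ is positive definite (Appendix B), some closed ball $\K_0$ of
symmetric matrices, with center $D_0$ and radius less than $\delta$, consists of
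positive definite matrices. Apply \eqref{Dconv} with $\K=\K_0\cup\{I_d\}$. With
probability tending to one, $\Sigma\mapsto\hat D_n(\hat\theta_n,\Sigma)$ maps $\K$
into $\K_0$ and has Lipschitz constant at most $1/2$ on the convex set $\K_0$. On
that event $\hat\Sigma_n^{(1)}\in\K_0$, and the contraction principle shows that
the iterates converge to the unique fixed point in $\K_0$.
\end{proof}

\section{Extensions}

Subsection 2.3 uses the model only through Lemma \ref{pop}, Proposition
\ref{sherman} and the nonsingularity of $V$. Consider any jointly measurable
symmetric kernel $q_\theta$ with values in $[0,1]$ that satisfies Assumptions 1
and 3 and parts (i) and (iii) of Lemma \ref{pop}. The same proof shows that the
smoothed estimator is strongly consistent with
$\sqrt n(\tilde\theta_n-\theta_0)=-A^{-1}W_n+o_p(1)$. It also gives \eqref{Dconv}
with any $\sqrt n$-consistent estimator in place of $\hat\theta_n$, and hence
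convergence of the iteration whenever $V$ is nonsingular.

For right-censored data one takes the partial rank kernel of Khan and Tamer
(2007). Identification and the limit theory of the unsmoothed estimator are
treated in their paper, and the smoothing needs no further argument. Appendix B
does not cover censoring, so in that case nonsingularity of $V$ remains a
hypothesis for the iteration.

\section{Discussion}

The proof shows why smoothing at the scale $n^{-1/2}$ works. At this scale the
criterion is a quadratic plus a remainder with small moments, and the smoothing
is a convolution that does not depend on $n$. It adds to the quadratic only the
constant $\frac12\tr(A\Sigma)$, which affects neither the maximizer nor the
Hessian. It also turns a remainder that is small on average into one that is
locally uniformly small together with all its derivatives. Theorems 1, 2 and 3
use this fact with no derivative, with derivatives in $h$, and with one further
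derivative in $\Sigma$.

Uniform bounds for U-processes enter only through Proposition \ref{sherman}. If
the sandwich and the iteration are evaluated at the smoothed estimator with
$\Sigma=I_d$ instead of at $\hat\theta_n$, the whole inference procedure is
justified without that proposition.

\appendix

\section{Lemmas and Proofs}

We keep the notation of Subsection 2.3, including $\theta_0=0$. Write
$X=(S',T)'$ with $T$ scalar, so that $X'\beta(\theta)=T+\theta'S$ and
$Y=H(T+\varepsilon)$. A double subscript denotes a difference, as in
$T_{12}=T_1-T_2$.

\begin{lemma}\label{pop}
Under Assumptions 1--3 the following hold.
\begin{enumerate}
\item[(i)] $Q$ is continuous on $\R^d$, and $Ef_\theta^2\to0$ as $\theta\to0$.
\item[(ii)] There is a function $M$ with $PM<\infty$ such that, for all
$\theta\in\R^d$,
\[
|m_\theta-\theta'g|\le M|\theta|^2,\qquad
|m_\theta-\theta'g-\tfrac12\theta'B\theta|\le M|\theta|^3 .
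\]
\item[(iii)] $Pg=0$, and $Q(\theta)<Q(0)$ for all $\theta\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\theta$, Assumption 2 gives $T_{12}+\theta'S_{12}\ne0$ almost surely.
The kernel is thus almost surely continuous at that $\theta$, and (i) follows by
bounded convergence.

For (ii), take $M=C(1+|g|+\|B\|+M_1)$. On a ball about $0$ inside $\mathcal N$,
both bounds follow from Taylor's formula and Assumption 3. Outside that ball they
follow from $|m_\theta|\le1$.

For (iii), let $J_\theta=I[T_{12}(T_{12}+\theta'S_{12})<0]$ indicate that $\theta$
reverses the order of the two indices. Almost surely,
\begin{equation}\label{flip}
f_\theta=-\sgn(T_{12})\sgn(Y_{12})J_\theta .
\end{equation}
Let a star denote the effect of interchanging $\varepsilon_1$ and
$\varepsilon_2$, which preserves conditional laws given $X_1,X_2$. As $H$ is
nondecreasing,
\[
Y_{12}+Y_{12}^*=\sum_{j=1}^2\{H(T_1+\varepsilon_j)-H(T_2+\varepsilon_j)\}
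\]
is zero or has the sign of $T_{12}$. Hence
$\kappa=\sgn(T_{12})\{\sgn(Y_{12})+\sgn(Y_{12}^*)\}\ge0$, and
\begin{equation}\label{swap}
f_\theta+f_\theta^*=-\kappa J_\theta\le0 .
\end{equation}
Thus $Q(\theta)-Q(0)=-\frac14E(\kappa J_\theta)$. Since $J_{s\theta}$ is
nondecreasing in $s\ge0$, the function $Q$ is nonincreasing along every ray from
$0$. On the other hand, (ii) gives
\[
Q(\theta)-Q(0)=\tfrac12Pm_\theta
=\tfrac12\theta'Pg+\tfrac12\theta'A\theta+O(|\theta|^3).
\]
So $Pg=0$, and $0$ is a strict local maximizer because $A$ is negative definite.
Monotonicity along rays makes it the unique global maximizer.
\end{proof}

The next lemma is the classical count for moments of bounded U-statistics; compare
Serfling (1980, Chapter 5).

\begin{lemma}\label{mom}
For each even $p\ge2$ there is a constant $C$ such that, for all $\theta$ and all
$n\ge2$,
\[
E\{Q_n(\theta)-Q(\theta)\}^p\le Cn^{-p/2},\qquad
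E\Delta_n(\theta)^p\le C\,Ef_\theta^2 .
\]
\end{lemma}

\begin{proof}
Expand the $p$th power of a sum over pairs $i<j$. Each term corresponds to a
multigraph with $p$ edges, and at most $Cn^v$ terms involve $v$ or fewer vertices.

For the kernel $q_\theta-Eq_\theta$, a term has mean zero if some connected
component is a single edge. Every other term has at most $p/2$ components, and so
at most $3p/2$ vertices. Division by $\{n(n-1)\}^p$ gives the first bound.

For $k_\theta$, a term has mean zero if some vertex has degree one, because
$Ek_\theta(u,U)=0$. Every other term has at most $p$ vertices. Its mean is at most
$4^{p-2}Ek_\theta^2\le CEf_\theta^2$, by $|k_\theta|\le4$ and Cauchy--Schwarz.
Division by $(n-1)^p$ gives the second bound.
\end{proof}

\section{Nonsingularity of the limiting covariance}

In proving Theorem 3, ZJSY smooth with $\Sigma=D_0$ and so take $D_0$ to be
positive definite. A reader who grants this may skip the present appendix. We
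include it to show that no assumption has been added.

\begin{lemma}
Under Assumptions 1--3, $V$ and hence $D_0$ are positive definite.
\end{lemma}

\begin{proof}
Suppose that $v'g(U)=0$ almost surely for a unit vector $v$. We show that
$v'Av=0$, contradicting Assumption 3. Put $\xi=v'S$, and for $s>0$ abbreviate
$f_{sv},J_{sv}$ to $f_s,J_s$. By Lemma \ref{pop}(ii),
\begin{equation}\label{small}
|m_{sv}(U)|\le M(U)s^2\quad\text{almost surely}.
\end{equation}
Using the quantile function of $\varepsilon$, write $Y=y(T,\omega)$, where
$\omega$ is uniform on $(0,1)$ and independent of $X$, and $y$ is nondecreasing in
each argument. A star now interchanges $\omega_1$ and $\omega_2$. Note that
$J_s=1$ exactly when $T_2$ lies strictly between $T_1$ and $T_1+s\xi_{12}$, and
that \eqref{flip} becomes $f_s=\sgn(\xi_{12})\sgn(Y_{12})J_s$.

\emph{Step 1.} Let $c_i=\arctan\xi_i$ and
\[
w=\omega_{12}c_{12}=2\omega_1c_1+2\omega_2c_2-(\omega_1+\omega_2)(c_1+c_2).
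\]
By \eqref{small}, $E(f_s\omega_ic_i)=O(s^2)$. By \eqref{swap} and \eqref{small},
$E|f_s+f_s^*|=-2Ef_s=O(s^2)$. The last term of $w$ is bounded and unchanged by the
star, so these two bounds give $E(f_sw)=O(s^2)$. Next, monotonicity of $y$ gives
$(Y_{12}-Y_{12}^*)\omega_{12}\ge0$, and hence $(f_s-f_s^*)w\ge0$. Since $w^*=-w$,
\begin{equation}\label{step1}
2E|f_sw|\le E\{(f_s-f_s^*)w\}+E|(f_s+f_s^*)w|=2E(f_sw)+O(s^2)=O(s^2).
\end{equation}

\emph{Step 2.} Let $\pi(t\mid\xi)$ be the conditional density of $T$ given $\xi$,
which exists by Assumption 2. Put $\chi(a,b)=0$ if $a=b$ and this value is an atom
of the law of $Y$, and $\chi(a,b)=1$ otherwise. Then $|f_s|=\chi(Y_1,Y_2)J_s$
almost surely. For given $(\xi_2,\omega_2)$, only countably many functions
$t\mapsto\chi(a,y(t,\omega_2))\pi(t\mid\xi_2)$ arise as $a$ varies. The variable
$T_1$ has a density and is independent of $(\xi_2,\omega_2)$, so it is almost
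surely a Lebesgue point of all of them. Integrating out $T_2$, we obtain, almost
surely along any sequence $s\downarrow0$,
\[
s^{-1}E\big(|f_s|\,\big|\,T_1,\xi_1,\xi_2,\omega_1,\omega_2\big)\longrightarrow
|\xi_{12}|\,\chi\big(y(T_1,\omega_1),y(T_1,\omega_2)\big)\,\pi(T_1\mid\xi_2).
\]
Multiply by $|w|$. Fatou's lemma and \eqref{step1} give
\[
\int E\big\{|\omega_{12}|\,\chi(y(t,\omega_1),y(t,\omega_2))\big\}\;
E\big\{|c_{12}\xi_{12}|\,\pi(t\mid\xi_1)\pi(t\mid\xi_2)\big\}\,dt=0 .
\]
So for almost every $t$ under the law of $T$, one of the two factors vanishes. If
the first does, the law of $Y$ given $T=t$ is a point mass at an atom of $Y$. If
the second does, the law of $\xi$ given $T=t$, which is proportional to
$\pi(t\mid x)P(\xi\in dx)$, is a point mass, necessarily at an atom of $\xi$.
Atoms are countable. Hence there are disjoint Borel sets $\Lambda_1,\Lambda_2,\dots$
carrying the law of $T$ such that, on each event $\{T\in\Lambda_l\}$, either $Y$ or
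$\xi$ is almost surely constant. In particular, $f_s=0$ almost surely when $T_1$
and $T_2$ lie in the same $\Lambda_l$.

\emph{Step 3.} Fix $\delta>0$. By inner regularity, choose compact subsets of
finitely many $\Lambda_l$, with union $K$, and $b<\infty$ so that the event
$G=\{T\in K,\ |\xi|\le b\}$ satisfies $E\{M(U)I[G^c]\}<\delta$. Let $G_i$ be this
event for the $i$th observation. The compact sets are a positive distance apart,
and on $G_1\cap G_2$ we can have $J_s=1$ only if $|T_{12}|\le2bs$. Thus, for small
$s$, $f_s=0$ almost surely on $G_1\cap G_2$. By \eqref{swap},
$E(f_s\mid X_1,X_2)\le0$. Symmetry and \eqref{small} now give
\[
-Ef_s\le-2E\{f_sI[G_1^c]\}=-2E\{m_{sv}(U)I[G^c]\}\le2\delta s^2 .
\]
But $Ef_s=s^2v'Av+O(s^3)$ by Lemma \ref{pop}. Hence $0\le-v'Av\le2\delta$ for
every $\delta>0$, and $v'Av=0$.
\end{proof}

\end{document}
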